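\documentclass[12pt]{article}
\usepackage[letterpaper, margin = 1in]{geometry}
\usepackage{mathtools, amssymb, amsthm, enumitem, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbf{e}}
\newcommand{\On}{\mathcal{O}}
\newcommand{\Part}[1]{\par\vspace{0.5em}\noindent\emph{#1}\par\noindent}

\title{The Worst-case Number of Iterations in Discrete-time\\ Adaptive Iterative Learning Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how the number of iterations lost to learning in discrete-time Adaptive Iterative Learning Control depends on the length $T$ of an iteration. The plant has order $n$, a measured state, a known $p$-dimensional regressor, unknown time-varying parameters, and a non-repetitive disturbance that is small relative to the tracking tolerance. The regressor is Lipschitz on the operating region and grows at most like $\|x\|^\gamma$. We count the iterations in which the tolerance is violated, for the best deterministic law and the worst plant of this class. When the prior uncertainty exceeds an absolute constant, the count is $\Theta(1)$ for $\gamma<1$, $\Theta(\log\log T)$ for $\gamma=1$, and $\Theta\big(T^{1-1/(np)}(\log T)^{1/(np)}\big)$ for $\gamma>1$. One law attains all three orders without knowing the control direction. It steers the plant to states at which its estimation models disagree. In contrast, an existing scheme that switches between models can lose $T-1$ iterations on a disturbance-free plant with a bounded regressor, however many models it uses.
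\end{abstract}

\section{Introduction}

Iterative Learning Control (ILC) improves the execution of a finite-time task by using data from earlier executions \cite{AKM84, BTA2006}. An execution that misses its tolerance may be a rejected part or a spoiled batch. The number of such executions is therefore a natural measure of the cost of learning.

Adaptive ILC treats plants whose unknown parameters vary arbitrarily within an iteration but repeat between iterations. Chi \emph{et al.} \cite{CHX2008} showed that in discrete time such parameters can be estimated sample by sample, even if the reference and the initial state change with the iteration. Their analysis rests on the Key Technical Lemma (KTL) \cite{Goodwin}, and so on a linear growth condition for the regressor. Later work added robustness to non-repetitive uncertainty \cite{YL2017}. Recently, Gao \emph{et al.} \cite{GST2026} treated non-affine, globally Lipschitz plants with bounded disturbances. These results describe the limit of infinitely many iterations.

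Padmanabhan, Makam and George \cite{PMG} took up the speed of learning. They carried the multiple-model methodology \cite{NX2000} over to Adaptive ILC, proved convergence for bounded regressors without the KTL, and observed in simulations that switching between models saves iterations. Their work leaves two questions. How few iterations can any law achieve? And is the growth condition only a requirement of the KTL, or does growth affect learning itself? We show that the answer to the first question is governed by the growth rate, and changes at linear growth.

The number of unknowns is proportional to the length $T$ of an iteration. Mistake bounds for consistent models \cite{WV2013, HLDY2021} charge each failure to progress on the unknowns, and applying them sample by sample gives a count proportional to $T$. Iteration bounds are also available for particular ILC designs \cite{CGCWH2026}, and horizon-free bounds are known in reinforcement learning when all time steps share one model \cite{ZZFD2026}. We know of no earlier result that gives the optimal dependence on $T$ for the present problem. One might hope to learn all samples in parallel. The obstacle is that an error at one sample can throw the state far away, so that the rest of the iteration says nothing about the operating region.

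The closest results in spirit concern the limits of feedback along the time axis. Guo \cite{Guo1997} proved that a first-order plant with one constant unknown parameter and a nonlinearity of order $|x|^\gamma$ can be stabilized exactly when $\gamma<4$; see \cite{LX2006} for bounded disturbances and \cite{Liu2026} for recent work. Along the iteration axis, no exponent makes learning impossible, and the limitation appears in the number of iterations. The contributions of this article are as follows. Unless stated otherwise, they concern deterministic laws and plants of order $n$ with a $p$-dimensional regressor of growth exponent $\gamma$, under the assumptions of Section \ref{sec:Form}.
\begin{itemize}
\item A law is given for which the number of failed iterations is $O(1)$ if $\gamma<1$, $O(\log\log T)$ if $\gamma=1$, and $O\big(T^{1-1/(np)}(\log T)^{1/(np)}\big)$ if $\gamma>1$. References, initial states and a small disturbance may vary with the iteration, and the control direction is unknown.
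\item These orders are shown to be optimal in the worst case over the class, for all $n$ and $p$. The regressor in the lower bound oscillates on the scale of the disturbance outside the operating region.
\item For $n=1$, $p\ge2$ and each $\gamma\geq 1$, one fixed regressor makes the count unbounded in $T$ for every positive disturbance bound, and at least of order $T^{1-1/p}$ if $\gamma>1$. With no disturbance and a known input gain, the count is at most $3n(p+1)$ for any regressor.
\item The switching scheme of \cite{PMG} is shown to fail $T-1$ times on a disturbance-free example with a bounded regressor and iteration-varying references, for any number of models.
\end{itemize}

Section \ref{sec:Form} formulates the problem. Section \ref{sec:Upper} presents the law and its analysis, and Section \ref{sec:Lower} the lower bounds. Section \ref{sec:Ex} contains the two examples, and Section \ref{sec:Con} concludes.

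Throughout, $\|\cdot\|$ is the maximum norm, logarithms are to base $2$, and $\e_1,\e_2,\ldots$ are the coordinate vectors. For $q\in\mathbb N$ and $z\ge1$ we write
$$
f_q(z)=z^{1-1/q}(\log 2z)^{1/q}.
$$
Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the numbers $n,p,\gamma,L,\sigma$ introduced below. They never depend on $T$ or on the particular plant. The constant $C$ may change from line to line.

\section{Problem Formulation} \label{sec:Form}

Consider the plant of \cite{PMG}, with a non-repetitive disturbance $w_k(t)$ added:
\begin{align}
x_{i,k}(t+1)&=x_{i+1,k}(t), \qquad i=1,\ldots,n-1,\nonumber\\
x_{n,k}(t+1)&=\theta^T(t)\xi(x_k(t))+b(t)u_k(t)+d(t)+w_k(t). \label{eq:Plant}
\end{align}
Here $k$ is the iteration, $t\in\{0,\ldots,T-1\}$ is the sample, the state $x_k(t)\in\mathbb R^n$ is measured, and $\xi:\mathbb R^n\to\mathbb R^p$ is known. The quantities $\theta(t)$, $b(t)$, $d(t)$ and $w_k(t)$ are unknown. We call $y_k(t+1)=x_{n,k}(t+1)$ the output of sample $t$. It should follow a reference $\rho_k(t)$. Iteration $k$ \emph{fails} if
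$$
|y_k(t+1)-\rho_k(t)|>\varepsilon\quad\text{for some } t .
$$
The following assumptions are made, with known constants $\gamma\ge0$, $L\ge8$ and $\sigma$.

\begin{assumption} \label{asm:Data}
For all $k$ and $t$, we have $\|\theta(t)\|\le L$, $|d(t)|\le L$, $1/L\le|b(t)|\le L$, $|w_k(t)|\le\sigma$, $|\rho_k(t)|\le1$ and $\|x_k(0)\|\le1$.
\end{assumption}

\begin{assumption} \label{asm:Reg}
The regressor $\xi$ is $L$-Lipschitz on $[-3,3]^n$, and $\|\xi(x)\|\le L(1+\|x\|)^\gamma$ on $\mathbb R^n$.
\end{assumption}

\begin{assumption} \label{asm:Tol}
The tolerance satisfies $0<100p^2L^2\sigma\le\varepsilon\le1$.
\end{assumption}

A \emph{law} is any deterministic rule that computes $u_k(t)$ from $\xi$, $T$, the known constants, the references, and all states observed so far. Let $K_\xi(T)$ be the least number of failed iterations that a law can guarantee, over an infinite run, for all data satisfying Assumption \ref{asm:Data}. Our objective is to find the order of
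$$
K(T)=\sup\{K_\xi(T):\ \xi\text{ satisfies Assumption \ref{asm:Reg}}\}.
$$

\begin{remark}
The case $\gamma=0$ is the bounded regressor of \cite{PMG}, and $\gamma=1$ is the linear growth condition. The sign of $b(t)$ is unknown and may change with $t$.
\end{remark}

\begin{remark}
The count $K(T)$ does not measure the size of the inputs or errors in a failed iteration. For $\gamma<1$, all signals of the law below are bounded independently of $T$. For $\gamma\ge1$ we make no such claim.
\end{remark}

\section{A Probing Solution for Discrete-time Adaptive ILC} \label{sec:Upper}

In this section, we construct a law that retains every model consistent with the data, as in \cite{HLDY2021}, and steers toward states at which these models disagree. The principle that such an attempt either arrives or learns something on the way is due to Kearns and Singh \cite{KS2002}. Here it is applied to all parts of the time axis at once.

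\subsection{Control and Identification Laws}

Write $\vartheta(t)=[\theta^T(t),d(t)]^T$ and $\phi(x)=[\xi^T(x),1]^T$. The first iteration, numbered $0$, calibrates the input gain:
$$
u_0(t)=\Lambda\big(1+\|\xi(x_0(t))\|\big),\qquad \hat b(t)=y_0(t+1)/u_0(t).
$$
Then $|\hat b(t)-b(t)|\le 2pL/\Lambda$. For $k\ge1$, the control is
\begin{equation} \label{eq:Control}
u_k(t)=\bar u_k(t)/\hat b(t),\qquad \bar u_k(t)=r_k(t)-\hat\vartheta_k^T(t)\phi(x_k(t)),
\end{equation}
where the \emph{aim} $r_k(t)\in[-2,2]$ and the estimate $\hat\vartheta_k=[\hat\theta_k^T,\hat d_k]^T$, with $\|\hat\vartheta_k(t)\|\le L$, are specified below. Thus
$$
y_k(t+1)=\vartheta^T(t)\phi(x_k(t))+\bar u_k(t)+\bar w_k(t),\qquad \bar w_k=w_k+(b/\hat b-1)\bar u_k .
$$
Whenever $|\bar w_k(t)|\le2\sigma$, we have
\begin{equation} \label{eq:Growth}
|y_k(t+1)|\le3L\big(1+p\|\xi(x_k(t))\|\big).
\end{equation}
If \eqref{eq:Growth} holds at all earlier samples of the iteration, then $|\bar u_k(t)|\le V$ for a number $V$ that depends only on $T$ and the known constants. Choose $\Lambda$ so large that $|b/\hat b-1|V\le\sigma$. By induction on $t$, the bound $|\bar w_k(t)|\le2\sigma$ and \eqref{eq:Growth} then always hold. For $\gamma<1$, \eqref{eq:Growth} bounds the state by a constant, so $V$ and $\Lambda$ can be chosen independently of $T$.

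The set of consistent models at sample $t$ is
$$
\Theta_k(t)=\big\{\vartheta:\ \|\vartheta\|\le L,\ \ |y_j(t+1)-\bar u_j(t)-\vartheta^T\phi(x_j(t))|\le2\sigma\ \text{ for }1\le j<k\big\}.
$$
It contains $\vartheta(t)$. Let $\hat\vartheta_k(t)$ be any of its elements, and define the disagreement
$$
W_k(t,x)=\max_{\vartheta,\vartheta'\in\Theta_k(t)}(\vartheta-\vartheta')^T\phi(x).
$$
This function is non-increasing in $k$ and $2pL^2$-Lipschitz in $x\in[-3,3]^n$. Moreover,
\begin{equation} \label{eq:Error}
|y_k(t+1)-r_k(t)|\le W_k(t,x_k(t))+2\sigma .
\end{equation}

It remains to choose the aims. A sample $t\in\{n,\ldots,T-1\}$ is \emph{open} in iteration $k$ if $W_k(t,z)>\varepsilon/2$ for some $z\in[-2,2]^n$. Before the iteration, \emph{select} the first open sample, then the first open sample at least $n$ samples later, and so on. For each selected $t$, choose such a point $z$ and set
$$
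r_k(t-n+i-1)=z_i,\qquad i=1,\ldots,n .
$$
These $n$ samples \emph{probe} $t$: if they meet their aims, then $x_k(t)=z$. At all other samples, $r_k(t)=\rho_k(t)$.

\subsection{Convergence Analysis}

\begin{theorem} \label{thm:Upper}
Under Assumptions \ref{asm:Data}--\ref{asm:Tol}, the number of failed iterations of the law above is at most:
\begin{enumerate}
\item a constant if $\gamma<1$, which for $\gamma=0$ can be taken as $1+3n(p+1)\log(pL^2/\sigma)$;
\item $C\log\log(T+4)$ if $\gamma=1$;
\item $Cf_{np}(T)$ if $\gamma>1$.
\end{enumerate}
\end{theorem}

We use the following form of a standard determinant argument, familiar from barycentric spanners \cite{AK2008} and the eluder dimension \cite{RV2013}.

\begin{lemma} \label{lem:Det}
Let $a_1,\ldots,a_m,v_1,\ldots,v_m\in\mathbb R^q$ satisfy $\|v_i\|\le1$, and $|v_i^Ta_j|\le1$ for $j<i$. Then $\prod_i(|v_i^Ta_i|/q)$ is at most $q!$ times the product of the $\min(q,m)$ largest of the numbers $\max(1,\|a_i\|)$.
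\end{lemma}

\begin{proof}
Let $V_i$ be the largest absolute determinant of $q$ vectors from the list $\e_1,\ldots,\e_q$, $a_1,\ldots,a_i$. Expand $a_i$ in a basis attaining $V_{i-1}$. Each basis vector has inner product at most $1$ in modulus with $v_i$, so some coefficient has modulus at least $|v_i^Ta_i|/q$. Exchanging that basis vector for $a_i$ gives $V_i\ge V_{i-1}|v_i^Ta_i|/q$. Finally, $V_0=1$, and expanding the determinant bounds $V_m$ as stated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Upper}]
The proof has four parts. Part 1 shows that probing yields information. Part 2 reduces the theorem to counting the iterations that are away from the operating region at the same time. Parts 3 and 4 carry out this count.

\Part{Part 1: Surprises.}
Let $\delta=8(p+1)\sigma$, so that $\delta+2\sigma\le18p\sigma\le\varepsilon/2$. Iteration $k\geq1$ has a \emph{surprise} at $t$ if $W_k(t,x_k(t))>\delta$. We need two facts.
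\begin{enumerate}[label=(S\arabic*)]
\item For each constant $A$, the number of surprises at a given sample with $\|x_k(t)\|\le A$ is bounded by a constant.
\item If $t$ is selected in iteration $k$, that iteration has a surprise in $[t-n,t]$. If $t$ is open in iteration $k$, each of the iterations $1,\ldots,k$ has a surprise in $(t-2n,t]$.
\end{enumerate}

For (S1), apply Lemma \ref{lem:Det} with $q=p+1$ to $m$ such surprises. Take $a=L\phi(x_k(t))/(2\sigma)$ and $v=(\vartheta-\vartheta')/(2L)$, where $\vartheta,\vartheta'$ attain $W_k(t,x_k(t))$. Two consistent models differ by at most $4\sigma$ on earlier regressors, so the lemma applies. Each factor $|v^Ta|/q$ exceeds $2$, which bounds $2^m$. For $\gamma=0$ we have $\|a\|\le L^2/(2\sigma)$ at every state, and obtain
\begin{equation} \label{eq:Bounded}
m\le(p+1)\log(pL^2/\sigma).
\end{equation}

For (S2), suppose that the samples probing $t$ have no surprise. By \eqref{eq:Error}, $\|x_k(t)-z\|\le18p\sigma$. Hence $W_k(t,x_k(t))>\varepsilon/2-36p^2L^2\sigma\ge\delta$, which is a surprise at $t$. The second claim follows because an open sample $t$ was open in all earlier iterations, and each of them selected a sample in $(t-n,t]$.

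Call iteration $k\ge1$ \emph{regular} if it has no surprise at the samples $t<n$. By \eqref{eq:Growth} and (S1), the number of irregular iterations is bounded by a constant. A regular iteration with no open sample does not fail: by \eqref{eq:Error} and induction on $t$, its state stays in $[-2,2]^n$ and its errors are at most $\varepsilon$. It therefore suffices to bound the index of any iteration with an open sample. For $\gamma=0$, (S2) bounds this index by $2n$ times the right side of \eqref{eq:Bounded}, and the irregular iterations number at most $n$ times that quantity. Adding iteration $0$ gives the explicit bound in statement 1.

\Part{Part 2: Iterations Away from the Operating Region.}
From now on, sets of iterations contain only regular ones. Extend each iteration beyond $T$ with zero outputs, and with no surprises or open samples. \emph{Block} $s$ consists of the samples $ns,\ldots,ns+n-1$, whose outputs form $x_k(n(s+1))$. Put
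$$
h_k(s)=\log\max\big(2,\|x_k(ns)\|\big),\qquad D=np,\qquad\Gamma=\max(1,\gamma)^n .
$$
Iteration $k$ is \emph{on track} at $s$, written $k\in\On(s)$, if $\|x_k(t)\|\le2$ for all $t\ge0$ with $n(s-2)\le t\le ns$. In that case $h_k(s)=1$. Every iteration is on track at $0$. Given $\beta$, call $k_1<\cdots<k_q$ a \emph{chain of length $q$ at $s$} if
$$
h_{k_i}(s+1)>\beta\ \text{ for all } i,\qquad h_{k_i}(s+1)>\beta h_{k_j}(s)\ \text{ for all } i<j .
$$
We claim that there are constants $c\geq1$, $\beta\ge2$ and $N\in\mathbb N$ such that the following hold for all $s$.
\begin{enumerate}[label=(P\arabic*)]
\item For every finite set $S$ of iterations,
$$
\sum_{k\in S}h_k(s+1)\le\Gamma\max_{S'\subseteq S,\ |S'|\le D}\ \sum_{k\in S'}h_k(s)+c|S| .
$$
In particular, $h_k(s+1)\le\Gamma h_k(s)+c\le\beta h_k(s)$.
\item There is no chain of length $D+1$.
\item If a sample of block $s$ or $s+1$ is open in iteration $k$, fewer than $N$ members of $\On(s)$ precede $k$. This applies whenever $k\in\On(s)\setminus\On(s+1)$. In particular, at most $N$ iterations leave the track in one step.
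\item For each integer $J\ge4$, at most $NJ$ iterations satisfy $h_k(s)\le2^J$ and $k\notin\On(s+J)$.
\end{enumerate}

To prove (P1), fix a sample $t<T$ of block $s$, and write $\xi_k=\xi(x_k(t))$ and $v_k=(\theta(t)-\hat\theta_k(t))/(3L)$. By \eqref{eq:Growth}, there is a constant $c_1\geq0$ such that
\begin{equation} \label{eq:Xi}
\log\max(1,\|\xi_k\|)\le\Gamma h_k(s)+c_1 .
\end{equation}
Further, $\|v_k\|\le1$, and $|v_k^T\xi_j|\le(4\sigma+2L)/(3L)\le1$ for $j<k$. From \eqref{eq:Control}, $|y_k(t+1)|\le3L(1+|v_k^T\xi_k|)$. If $h_k(s+1)>\log6L$, assign $k$ to a sample at which it has its largest output, in modulus, in block $s$. At that sample,
\begin{equation} \label{eq:Peak}
|v_k^T\xi_k|\ge2^{h_k(s+1)}/(6L).
\end{equation}
Apply Lemma \ref{lem:Det} with $q=p$ to the members of $S$ assigned to each sample, take logarithms, and add over the $n$ samples. At most $np$ distinct iterations appear on the right. Unassigned members contribute at most $\log6L$ each, so \eqref{eq:Xi} and \eqref{eq:Peak} give (P1).

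For (P2), take $\beta\ge\Gamma+c$ so large that $2^{\beta H}>6Lp^2\,2^{\Gamma H+c_1}$ for all $H\ge1$. In a chain of length $D+1$, some $p+1$ members $k_1<\cdots<k_{p+1}$ are assigned to the same sample. The matrix $(v_{k_i}^T\xi_{k_j})$ has rank at most $p$. Fix a row $i$, and let $H$ be the maximum of $1$ and the numbers $h_{k_j}(s)$, $j>i$. The entries to the left of the diagonal have modulus at most $1$, and those to the right at most $p2^{\Gamma H+c_1}$. The diagonal entry has modulus at least $2^{\beta H}/(6L)$. The matrix is thus strictly diagonally dominant, and hence nonsingular, a contradiction.

For (P3), if such a sample is open, (S2) gives every earlier iteration a surprise in the blocks $s-2,\ldots,s+1$. By \eqref{eq:Growth}, the states of the members of $\On(s)$ are bounded by a constant in these blocks, so (S1) bounds their number. If no such sample is open and $k\in\On(s)$, then iteration $k$ does not probe in block $s$. As in Part 1, its outputs there lie in $[-2,2]$, and so $k\in\On(s+1)$.

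For (P4), let $H\ge4c$. By (P1), at most $4\Gamma D$ iterations satisfy $h_k(s)\le H$ and $h_k(s+1)>H/2$. Apply this at the times $s+i$, $0\le i<J-4$, with $H=\max(2^{J-i},4c)$. With at most $4\Gamma DJ$ exceptions, $h_k(s)\le2^J$ implies $h_k(s+J-4)\le\max(16,4c)$. By \eqref{eq:Growth} and (S1), all but a constant number of the latter iterations have no surprise in the blocks $s+J-4,\ldots,s+J$. By (S2), they do not probe in the middle three of these blocks. By \eqref{eq:Error}, their outputs there lie in $[-2,2]$, so they belong to $\On(s+J)$. This proves (P4).

By the first statement of (P3), it remains to bound the number of iterations that are off track at a given $s\le T$.

\Part{Part 3: Sublinear and Linear Growth.}
If $\gamma<1$, all $h_k(s)$ are at most $2^J$ for a constant $J\geq4$. At most $NJ$ iterations are then off track, by (P4) if $s\ge J$ and by (P3) if $s<J$. This proves statement 1.

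Let $\gamma=1$, so that $\Gamma=1$. Call $k$ \emph{high} at $s$ if $h_k(s)>h_*=(c+1)(D+1)$. By (P3) and (P4), with $2^J\ge h_*$, it suffices to bound the number $m$ of iterations that are high at a given $\tau\le T$. If $S$ is a finite set of iterations that become high in the same step, (P1) gives $|S|h_*\le Dh_*+c|S|$, and so $|S|\le2D$. Define the \emph{age} of a high iteration as $\tau$ minus the last time before $\tau$ at which it was not high. The ordered ages $a_1\le\cdots\le a_m\le\tau$ then satisfy $a_j\ge j/(2D)$.

Let $Q=(D+1)^2$, and let $U$ consist of the iterations with ages $a_{j+1},\ldots,a_{j+Q}$. All of them are high for $\tau-a_j<s\le\tau$. Split $U$ into $D+1$ groups of size $D+1$. In this range of $s$, (P1) shows that the sum of $h_k(s)$ over one group falls by at least $h_*-c(D+1)=D+1$ per step. Each group therefore has a member with $h_k(s)\ge\tau-s$. Hence the $(D+1)$th largest value in $U$ is at least $\tau-s$, and (P1) gives
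$$
\sum_{k\in U}h_k(s+1)\le\sum_{k\in U}h_k(s)-(\tau-s)+cQ,\qquad\tau-a_j<s<\tau .
$$
On the other hand, $h_k$ grows by at most $c$ per step, so the sum at $s=\tau-a_j+1$ is at most $Q(h_*+ca_{j+Q})$. Summing over $s$ yields $a_j^2\le C'a_{j+Q}$ for a constant $C'\geq1$. Thus $a_j/C'$ is at least $2$ for $j\ge4DC'$, and it is at least squared whenever $j$ increases by $Q$. Since $a_m\le T$, statement 2 follows.

\Part{Part 4: Superlinear Growth.}
Say that a nonempty set $S$ is \emph{released} in $[\alpha,\omega]$ if $S\subseteq\On(\alpha)$ and each member is off track at some time in $(\alpha,\omega]$. The \emph{departure time} $s_k\in[\alpha,\omega)$ of a member is the least $s\ge\alpha$ with $k\notin\On(s+1)$. Write $m=|S|$ and $\Delta=\omega-\alpha$. By (P3), $m\le N\Delta$, and fewer than $N$ predecessors of $k$ are on track at $s_k$.

\medskip\noindent
\textbf{Claim.} \emph{For each $q\ge1$ there is a constant $C_q$ with the following property. If $S$ is released in $[\alpha,\omega]$ and contains no chain of length $q+1$ at any $s\in[\alpha,\omega)$, then $m\le C_qf_q(\Delta)$.}
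\medskip

The iterations that are off track at $s$ are released in $[0,s]$. Hence the Claim with $q=D$, together with (P2), proves statement 3. We use induction on $q$ and, for fixed $q$, on $\Delta$.

\emph{The case $q=1$.} Fix $J\ge4$ with $2^J\ge\beta^2$, and put $m_0=(J+1)N+1$ and $C_1=2m_0$. We may assume $m>2m_0$. Let $S_2$ be the last $m_0$ members of $S$, let $S_1$ be the rest, and let $s^*$ be the departure time of the last member. At most $N$ members of $S$ are on track at $s^*$, so more than $NJ$ members of $S_2$ are off track. By (P3), $s^*-J>\alpha$. By (P4), some $k\in S_2$ has $h_k(s^*-J)>\beta$. Hence there is an $s\in[\alpha,s^*-J)$ with $h_k(s)\le\beta<h_k(s+1)$, and then $s_k\le s$.

No $j\in S_1$ forms a chain with $k$ at $s$, so $h_j(s+1)\le\beta^2$ for all $j\in S_1$. By (P4), all but $NJ$ members of $S_1$ are on track at $s+1+J\le s^*$. However, all but $N$ of them are off track at $s_k$, and the same is true at $s^*$. Thus at least $m-2m_0$ members of $S_1$ are released in each of the disjoint intervals $[\alpha,s_k]$ and $[s+1+J,s^*]$. One of these has length at most $\Delta/2$. By induction, $m-2m_0\le C_1\log\Delta$, that is, $m\le C_1f_1(\Delta)$.

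\emph{The case $q\ge2$.} We may assume that $m$ exceeds a suitable constant. Let $S_1$ be the first $\lfloor m/2\rfloor$ members of $S$, and $S_2$ the rest. Call $s\in[\alpha,\omega)$ \emph{loaded} if more than $m/4$ members of $S_1$ are off track at $s$. The time $\alpha$ is not loaded, whereas $s_k$ is loaded for each $k\in S_2$. Consider the maximal runs $[\alpha',\omega']$ of consecutive loaded times that contain some $s_k$ with $k\in S_2$. For each such run, at least $\lfloor m/2\rfloor-m/4-N\ge m/5$ members of $S_1$ are released in $[\alpha'-1,\omega']$. The lengths of these intervals add up to at most $\Delta$. If there are at least $25$ runs, induction on $\Delta$ gives
$$
m/5\le C_qf_q(\Delta/25)\le C_qf_q(\Delta)/5,
$$
because $1-1/q\ge1/2$. This is the required bound.

Otherwise, one run $[\alpha',\omega']$ contains the departure times of at least $m/50$ members of $S_2$. Put $J=\lfloor m/(200N)\rfloor$ and $\ell=\lfloor J/\log\beta\rfloor\leq J$. At most $2NJ\le m/100$ of these departure times exceed $\omega'-2J$. Cover $[\alpha',\omega'-2J]$ by disjoint windows $[\eta,\eta+\ell)$ with $\alpha'\le\eta\le\omega'-2J$. The members of $S_2$ that depart in one window form a set $S'$, which is released in $[\eta,\eta+\ell]$ if it is nonempty.

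Let $s$ lie in this window. Then $s+1+J\le\omega'$ is loaded, and $m/4\ge NJ$. By (P4), some $j\in S_1$ has $h_j(s+1)>2^J\ge\beta^\ell$. Each $k\in S'$ has $h_k(\eta)=1$, and so $h_k(s)\le\beta^{\ell-1}$. Hence $j$ can be placed in front of any chain in $S'$ at $s$. It follows that $S'$ contains no chain of length $q$ in the window, and $|S'|\le C_{q-1}f_{q-1}(\ell)$. There are at most $\Delta/\ell$ windows, so
$$
m/100\le C_{q-1}f_{q-1}(\ell)\,\Delta/\ell .
$$
Since $m/C\le\ell\le m$, this gives $m^{q/(q-1)}\le C\Delta(\log2m)^{1/(q-1)}$, where $C$ does not depend on $C_q$. As $m\le N\Delta$, we obtain $m\le C_qf_q(\Delta)$ for a sufficiently large $C_q$. This proves the Claim and the theorem.
\end{proof}

\begin{remark} \label{rem:Free}
Suppose that $\sigma=0$ and $b(t)$ is known, and run the law without calibration. At a surprise, $\phi(x_k(t))$ lies outside the span of the earlier regressors at that sample. Each sample therefore has at most $p+1$ surprises, whatever the size of the state. Part 1 then bounds the number of failures by $3n(p+1)$, with no assumption on $\xi$.
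\end{remark}

In summary, a sample is learned after a bounded number of iterations reach it on track. Learning is delayed only if many iterations are off track there together, and the growth rate determines how many samples it takes to bring this about.

\section{Fundamental Limits for Adaptive ILC} \label{sec:Lower}

In this section, we show that no law improves on the orders in Theorem \ref{thm:Upper}. A regressor of size $H$ reveals a parameter only to within about $\sigma/H$. A later regressor of size $H'\gg H$ can therefore still cause an error of about $\sigma H'/H$. This mechanism underlies the impossibility results of \cite{Guo1997, LX2006}. We arrange it across iterations, so that many of them remain far from the origin while one parameter is left unexplored.

\subsection{Construction of the Plant and the Disturbance}

Let $\gamma\ge1$. Choose continuous, piecewise linear functions $\Psi_0,\Psi_1:\mathbb R\to[0,1]^p$ of period $\sigma/4$ with the following property. For each $\kappa\in\{0,1\}$ and $i\le p$, the period contains a subinterval on which $\Psi_0=\kappa\e_p$ and $\Psi_1$ runs along the segment from $0$ to $\e_i$. Define
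\begin{equation} \label{eq:Hard}
\xi(x)=\min\big(1,\max(0,\|x\|-3)\big)\,\big[\Psi_0(x_n)+\|x\|^\gamma\Psi_1(x_n)\big].
\end{equation}
This function is locally Lipschitz and satisfies Assumption \ref{asm:Reg}. By the intermediate value theorem, it has the following \emph{tuning property}. If $x_n$ ranges over a closed interval of length $\sigma/2$ and the other components are fixed, then $\xi(x)$ takes the value $0$. If, in addition, $\|x\|\ge G\ge4$ throughout, it takes every value $\kappa\e_p+H\e_i$ with $\kappa\in\{0,1\}$ and $0\le H\le G^\gamma$.

Each block has $D=np$ \emph{channels}. Channel $ap+i$ of block $s$, with $0\le a<n$ and $1\le i\le p$, stands for the parameter $\theta_i(ns+a)$. A \emph{schedule} concerns finitely many iterations and blocks. In each block, each iteration is either idle or \emph{fires} in one channel at a \emph{level} $g\ge0$. Firing will mean that the regressor has size $2^g$ in that channel. With $c_0=\log(8/\sigma)$, the \emph{yield} of a firing is
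$$
Y=\begin{cases}
g+2&\text{if no earlier iteration fires in this channel and block,}\\
g-g^--c_0&\text{otherwise,}
\end{cases}
$$
where $g^-$ is the largest level of those earlier firings. We require that every iteration fires at least once, that every yield is at least $2$, and that every firing is of one of two kinds:
\begin{itemize}
\item A \emph{continuation}. The iteration fired in the preceding block, with some yield $Y'$. Its channel number has not increased, and $g\le\gamma Y'$.
\item A \emph{launch}. The channel is $D$ and $g=0$. Every earlier iteration either fires in this block in a channel below $D$, or is idle in this block and fired in channel $D$ in the preceding one.
\end{itemize}
In particular, a block contains at most one launch.

\begin{lemma} \label{lem:Real}
Suppose that there is a schedule with $m$ iterations and at most $T/n$ blocks. Take the regressor \eqref{eq:Hard}, with $b\equiv1$, $\rho_k\equiv0$ and $x_k(0)=0$. For every law there are $\theta$, $d$ and $w$ satisfying Assumption \ref{asm:Data} for which the first $m$ iterations all fail.
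\end{lemma}

\begin{proof}
Let $\kappa(t)=1$ at the last sample of each block that contains a launch, and $\kappa(t)=0$ elsewhere. We take $d(t)=-\kappa(t)\theta_p(t)$. The plant then reads $y=\theta^T\zeta+u+w$, where $\zeta=\xi-\kappa\e_p$. In iteration $k$ at sample $t$, we will enforce the following values:
\begin{enumerate}[label=(\roman*)]
\item $\xi=\kappa\e_p+2^g\e_i$, if $k$ has a continuation at level $g$ in the channel of $\theta_i(t)$;
\item $\xi=\e_p$, if $\kappa(t)=1$, $k$ precedes the launched iteration, and $k$ does not fire at $t$;
\item $\xi=0$ otherwise.
\end{enumerate}
Thus $\zeta=\pm2^g\e_i$ at every firing, including a launch. At $t=0$, case (iii) applies, and indeed $\xi(0)=0$.

We generate the outputs in their natural order. For each $t$ we maintain a box $\prod_iI_i(t)$, initially $[-L,L]^p$, such that every $\theta(t)$ in the box explains the outputs generated so far with $|w|\le\sigma$. After the law has chosen $u$, we pick a point $\theta^*$ of the box and put $y^*=\theta^{*T}\zeta+u$.

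At a firing, let $\theta_i^*$ be the endpoint of $I_i(t)$ that maximizes $|y^*|$. Then cut $I_i(t)$ to the subinterval of length $\sigma2^{-g}/2$ at that endpoint. Before the cut, its length was $2L$ or $\sigma2^{-g^-}/2$, so $|y^*|\ge2^Y$. When there is no firing, take any $\theta^*$. In that case either $\zeta=0$, or $\zeta=-\e_p$ and the launch has already cut $I_p(t)$ to length at most $\sigma/2$.

In all cases, $\theta^T\zeta$ now varies by at most $\sigma/2$ over the box. We may therefore place the output anywhere in the interval of length $\sigma/2$ that starts at $y^*$ and points away from the origin. We use this freedom to enforce the next value of $\xi$. By the tuning property, the value $0$ is always available. In cases (i) and (ii), the iteration fired at one of the $n$ preceding samples, with some yield $Y'$. In (i) this holds because channel numbers do not increase, and in (ii) by the definition of a launch. The state thus has a component of modulus at least $2^{Y'}\ge4$, and the required value is available because $g\le\gamma Y'$.

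Finally, choose $\theta(t)$ in the last box at each sample. The law is deterministic, so these parameters and the implied disturbances reproduce the outputs constructed above. Every iteration has an output of modulus at least $4>\varepsilon$.
\end{proof}

\subsection{Lower Bound Analysis}

\begin{theorem} \label{thm:Lower}
Under Assumptions \ref{asm:Data}--\ref{asm:Tol}, for all $n,p\ge1$ and as $T\to\infty$:
\begin{enumerate}
\item $K(T)=\Theta(1)$ if $\gamma<1$;
\item $K(T)=\Theta(\log\log T)$ if $\gamma=1$;
\item $K(T)=\Theta\big(T^{1-1/(np)}(\log T)^{1/(np)}\big)$ if $\gamma>1$.
\end{enumerate}
The lower bounds in statements 2 and 3 hold for the regressor \eqref{eq:Hard}, with known input gain, zero reference and zero initial state.
\end{theorem}

\begin{proof}
The upper bounds are Theorem \ref{thm:Upper}. Also $K(T)\ge1$, since $d(0)$ may be $L$ or $-L$. By Lemma \ref{lem:Real}, it remains to construct schedules. Part 1 uses one channel, and Part 2 adds the others.

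If $\gamma=1$, put $\lambda=2$. If $\gamma>1$, put $\mu=(1+\gamma)/2$ and choose $\lambda\ge c_0+3$ with $\gamma(1-(1+c_0)/\lambda)\ge\mu$. Call a schedule \emph{complete} if each iteration $k$ fires in the last block with $\gamma Y\ge\lambda^k$.

\Part{Part 1: One Channel.}
We construct complete schedules $P_m$ with $m$ iterations and $B_m$ blocks, which use only channel $D$ and levels at most $A_m$. The recursion is that of the Tower of Hanoi. Let $P_0$ be empty, with $A_0=B_0=0$, and put
$$
A_m=B_{m-1}(A_{m-1}+c_0)+\lambda^m .
$$
The schedule $P_m$ has three stages.
\begin{enumerate}
\item Iterations $1,\ldots,m-1$ follow $P_{m-1}$, while iteration $m$ is idle.
\item These iterations are idle. Iteration $m$ is launched, and its level is then raised from $g$ to $\gamma(g+2)$ in each block. The stage ends as soon as the current level satisfies $\gamma(g+2)\ge A_m$.
\item Iterations $1,\ldots,m-1$ follow $P_{m-1}$ again. Iteration $m$ fires in every block, starting at level $A_m$ and lowering its level by $A_{m-1}+c_0$ per block.
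\end{enumerate}
The launch is allowed because $P_{m-1}$ is complete. In the third stage, the yield of iteration $m$ is at least its level minus $A_{m-1}+c_0$. It is therefore at least the next level, and at least $\lambda^m\ge2$. Iteration $m$ has no effect on the conditions for earlier iterations. Hence $P_m$ is a complete schedule.

Note that $\lambda^m\le\lambda A_{m-1}$ for $m\ge2$. If $\gamma=1$, the second stage has at most $A_m$ blocks. Then $U_m=A_m+B_m$ satisfies $U_m\le CU_{m-1}^2$ for $m\geq2$, so $B_m\le2^{C2^m}$. This gives $K(T)\ge\log\log T-C$ and proves statement 2. If $\gamma>1$, the second stage has at most $C\log A_m$ blocks. Then $U_m=B_m+\log A_m$ satisfies $U_m\le CU_{m-1}$, so $B_m\le C^m$. Thus, for large $B$, there is a complete schedule with at most $B$ blocks and at least $f_1(B)/C$ iterations.

\Part{Part 2: Adding a Channel.}
Let $\gamma>1$. Suppose that the iterations in one channel have, in order, the levels $z\lambda,z\lambda^2,\ldots$, with $z\ge1$. The $j$th yield then satisfies
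\begin{equation} \label{eq:Stack}
Y\ge z\lambda^{j-1}(\lambda-1-c_0)\ge2,\qquad\gamma Y\ge\mu z\lambda^j .
\end{equation}
Such a group can therefore keep its levels indefinitely, or multiply them by up to $\mu$ per block.

Let $P$ be a complete schedule with $m'$ iterations and at most $M$ blocks, which uses only channels above some $i\ge1$. Each iteration needs a launch, so $m'\le M$. Take $\lceil M/m'\rceil$ consecutive groups of $m'$ iterations, numbered $l=0,1,\ldots$. Group $l$ is idle until it starts, and then proceeds as follows.
\begin{enumerate}
\item It follows $P$.
\item Its $j$th member fires in channel $i+1$ at level $z\lambda^j$, with $z=1,\mu,\mu^2,\ldots$ in successive blocks, until $\mu z\ge\lambda^{lm'}$. This takes at most $CM$ blocks.
\item From then on it fires in channel $i$, with iteration $k=lm'+j$ at level $\lambda^k$.
\end{enumerate}
Each group starts when its predecessor enters the third stage. The schedule ends with the first block in which the last group is in the third stage.

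While a group follows $P$, all earlier groups fire in channel $i<D$, which $P$ does not use. The yields in $P$ are therefore unchanged, and its launches remain allowed. All other firings are valid continuations, by the completeness of $P$ and \eqref{eq:Stack}. We obtain a complete schedule in the channels $i,\ldots,D$ with
\begin{equation} \label{eq:Step}
\text{at least $M$ iterations and at most $CM^2/m'$ blocks.}
\end{equation}

We now show by induction on $q\leq D$ that, for large $B$, the top $q$ channels support a complete schedule with at most $B$ blocks and at least $f_q(B)/C$ iterations. Part 1 is the case $q=1$. For $q\ge2$, take $M=\lfloor\nu f_q(B)\rfloor$, where $\nu\in(0,1)$ is a constant, and $m'\ge f_{q-1}(M)/C$. For large $B$,
$$
\frac{M^2}{f_{q-1}(M)}=\frac{M^{q/(q-1)}}{(\log2M)^{1/(q-1)}}\le3\nu B .
$$
If $\nu$ is small enough, the schedule in \eqref{eq:Step} therefore has at most $B$ blocks. Taking $q=D$ and $B=\lfloor T/n\rfloor$ proves statement 3.
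\end{proof}

\section{Examples} \label{sec:Ex}

This section analyzes two first-order examples, both with $b\equiv1$, $d\equiv0$, $x_k(0)=0$ and $\varepsilon\leq1$. The first compares probing with switching. The second shows that the dependence on $T$ does not require a regressor adapted to the disturbance bound.

\subsection{Example 1: Switching between Multiple Models}

The scheme of \cite{PMG} keeps several estimates of $(\theta(t),b(t),d(t))$ at each sample, and moves each in proportion to its own identification error. It applies the certainty-equivalent input of one model, with a correction proportional to the tracking error of the previous iteration at that sample. We take this correction to be zero in the first iteration.

\begin{proposition}
Let $n=p=1$, $\xi(x)=\sin^2x$ and $w\equiv0$. Run this scheme with any number of models and either of its switching criteria. Let every model start from the true $b$ and $d$ and an arbitrary estimate of $\theta$. Then there are parameters and iteration-varying references satisfying Assumption \ref{asm:Data} for which the first $T-1$ iterations all fail.
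\end{proposition}

\begin{proof}
For $1\leq k\le T-1$, let $\rho_k(T-k-1)=1$, and let $\rho_k(t)=0$ otherwise. By induction on $k$ and $t$, at the samples $t<T-k$ of iteration $k$ the state is zero, all errors vanish, and no model changes. Hence $x_k(T-k)=1$. Until this moment, the parameters $\theta(t)$ with $t\le T-k$ have multiplied only $\xi(0)=0$, so $u_k(T-k)$ does not depend on them. One of the choices $\theta(T-k)=\pm L$ therefore gives an error of at least $L\sin^21>1$.
\end{proof}

For the same regressor, Theorem \ref{thm:Upper} gives at most $1+6\log(L^2/\sigma)$ failures for every $T$, even with a disturbance that satisfies Assumption \ref{asm:Tol}.

\subsection{Example 2: One Regressor for All Disturbance Bounds}

Let $n=1$, $p\ge2$ and $\gamma\ge1$. Put $\xi=\e_p$ on $[-3,3]$. On any other interval $[j,j+1]$ with $j\in\mathbb Z$, at distance $R$ from the origin, let $\xi$ be continuous and piecewise linear. It starts at $\e_p$, visits each vector $2^l\e_i$ with $i\le p$, $l\in\{0,1,\ldots\}$ and $2^l\le2R^\gamma$ along one linear piece, and returns to $\e_p$ along one linear piece after each visit. This function is locally Lipschitz, satisfies Assumption \ref{asm:Reg}, and does not depend on $\sigma$.

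\begin{theorem}
For this regressor and every $\sigma>0$, we have $K_\xi(T)\to\infty$ as $T\to\infty$. If $\gamma>1$, then $K_\xi(T)\ge T^{1-1/p}/C$ for all large $T$. Both statements hold with known input gain and zero reference.
\end{theorem}

\begin{proof}
We may assume $\sigma\le1$. Blocks are now single samples, and $D=p$. Let $\ell_0=1+\lceil\log(1/\sigma)\rceil$. Call a schedule \emph{simple} if the iterations are launched once each, in order, and fire in every later block, and if each launch is preceded by $\ell_0$ blocks in which all earlier iterations fire in channels below $p$.

\Part{Part 1: Realizing a Simple Schedule.}
We maintain boxes as in Lemma \ref{lem:Real}. In iteration $k$, before the $\ell_0$ samples that precede its launch, fix $\theta(t)$ anywhere in its box and take $w=0$. No later iteration fires at these samples, or at the next $\ell_0$.

Every closed interval of length $r\le1$ contains a point with $\xi_p\ge r/2$. Indeed, either it contains a point where $\xi=\e_p$, or half of it lies in one linear piece. That piece has length at most $1$, with $\xi_p=1$ at one end and $\xi_p\ge0$ at the other.

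At the first of the $\ell_0$ samples, fix $\theta(t)$. The disturbance lets us place the output anywhere in an interval of length $\sigma$. At each of the others, $I_p(t)$ is still $[-L,L]$. Given an interval of length $r\le1$ for the state, choose a point with $\xi_p\ge r/2$ and fix $\theta_i(t)$ for $i<p$. Varying $\theta_p(t)$ then moves the output over an interval of length at least $Lr\ge8r$. After $\ell_0$ samples the available length is at least $1$. We can thus place the state at an integer, where $\xi=\e_p$. This is the launch.

For a firing at level $g$ in channel $i$, we use $\xi=H\e_i$, where $H$ is the power of two in $[2^g,2^{g+1})$. We choose $\theta_i^*\in I_i(t)$, set $y=H\theta_i^*+u$, and cut $I_i(t)$ to a subinterval of length $\sigma/H$ containing $\theta_i^*$. Before the cut, the length was $2L$ or at least $\sigma2^{-g^--1}$. The possible outputs therefore fill an interval of length at least $2^{Y+2}$. This interval contains some $[j,j+1]$ at distance $R\ge2^Y\geq4$ from the origin. The vector needed for the next firing has size less than $2\cdot2^{\gamma Y}\le2R^\gamma$, so $\xi$ takes this value there. As in Lemma \ref{lem:Real}, every iteration of the schedule fails.

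\Part{Part 2: Constructing Simple Schedules.}
If $\gamma>1$, start from $P_1$ preceded by $\ell_0$ idle blocks. The construction leading to \eqref{eq:Step} preserves simplicity. It turns $M^{1-1/(q-1)}/C$ iterations in $M$ blocks into $M$ iterations in $CM^{q/(q-1)}$ blocks. Applying it for $q=2,\ldots,p$ gives $T^{1-1/p}/C$ iterations in $T$ blocks.

If $\gamma=1$, fix $m$. Define $F_0\equiv0$, and for $k,r\ge1$ let $F_k(0)=2$ and $F_k(r)=F_k(r-1)+F_{k-1}(r)+c_0$. In the $r$th block from the end, for $1\leq r\le r_k$, let iteration $k$ fire in channel $1$ at level $F_k(r)$. Its yield is at least $F_k(r-1)\ge2$. Immediately before these blocks, it is launched and raises its level in channel $p$ by $2$ per block, until its yield reaches $F_k(r_k)$. Take $r_m=1$. Going backward, take $r_{k-1}$ so large that the last $r_{k-1}$ blocks include all firings of iteration $k$ and the $\ell_0$ blocks before them. With $\ell_0$ idle blocks at the start, this is a simple schedule with $m$ iterations.
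\end{proof}

By Remark \ref{rem:Free}, the same plant can be learned with at most $3(p+1)$ failures when $\sigma=0$. An arbitrarily small non-repetitive disturbance thus makes the number of iterations depend on $T$.

\section{Concluding Remarks} \label{sec:Con}

We have determined the worst-case order in $T$ of the number of failed iterations in discrete-time Adaptive ILC, for each polynomial growth class of regressors. Linear growth is not needed for learning. It is the point at which a growth bound stops guaranteeing a count independent of $T$. For $\gamma>1$, the order depends on the plant only through the product $np$. The optimal orders are attained by using the disagreement between estimation models to decide where to probe.

The lower bounds concern deterministic laws and worst-case disturbances, and their regressors oscillate outside the operating region. More regular regressors, such as polynomials, may admit smaller counts. The constants have not been optimized, the law stores all past data, and for $\gamma\ge1$ its calibration input grows with $T$. The corresponding limits under input constraints, stochastic disturbances or output feedback remain open.

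\end{document}
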